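# Computational Limits of Localization in Large Noisy Matrices, Signal by Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to find the relevant rows and columns of a signal matrix that is observed in unknown order and in Gaussian noise. The theory of this problem has concentrated on constant biclusters. We ask what can be found in polynomial time when clusters overlap, change sign, or have rows of unequal strength. Our lower bounds assume the $k$-partite planted clique conjecture, and our upper bounds are unconditional. They match up to a factor $n^\varepsilon$ in signal strength, for every $\varepsilon>0$. The contributions are as follows.

1. For every sparse signal whose connected clusters have rank $n^{o(1)}$, we determine the strength at which an efficient procedure can first identify a relevant row or column. The lower bound holds even if the procedure knows the signal up to its order.
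2. We give one procedure, which knows nothing about the signal, that attains this limit. For nonnegative signals, thresholding and averaging suffice. For signed signals they do not, even together with the SVD.
3. For every sparse rank one signal, we determine which individual rows and columns can be found efficiently. This gives the computational threshold for exact localization.

## 1 Introduction

Kolar, Balakrishnan, Rinaldo and Singh [12] determined the signal strength needed to localize one constant bicluster in a noisy matrix. Their optimal procedure is an exhaustive scan. They showed that element-wise thresholding, row/column averaging and a convex relaxation of the sparse SVD generally need a much stronger signal. They left open how well efficient procedures can do, how to treat several clusters, and how to avoid knowing the cluster size.

Behind these questions is a more general one. Given a signal of any shape, can an efficient procedure tailored to that shape find structure that the simple procedures miss? To study this we use the model

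$$A=PMQ'+\Delta. \tag{1}$$

Here $M\in\mathbb R^{n\times n}$ is arbitrary, $P$ and $Q$ are unknown permutation matrices, and $\Delta$ has i.i.d. $\mathcal N(0,1)$ entries. Upper bounds hold for all $P,Q$. In lower bounds they are independent and uniform.

A row or column is *relevant* if it is nonzero in the signal. Let $k_1,k_2$ be the numbers of relevant rows and columns. The *clusters* of $M$ are the submatrices given by the connected components of its bipartite graph of nonzero entries. Overlapping biclusters therefore form one cluster.

A procedure *makes a discovery* if it reports a nonempty set of rows and columns, all of them relevant. In the language of multiple testing, this is at least one true rejection and no false one. It is the weakest form of localization, and exact recovery of all relevant rows and columns is the strongest.

We write $\|M\|_\infty$ for the largest absolute entry, $\|M\|_{rc}$ for the largest Euclidean norm of a row or column, $\|M\|$ for the operator norm, and $\circ$ for the entrywise product. Put $B=M/\sqrt n$. *Tree vectors* are defined recursively.

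- The all-ones vector $\mathbf 1$ is both a row and a column tree vector, of size $0$.
- If $y$ is a column tree vector of size $e$, then $By$ is a row tree vector of size $e+1$. Likewise $B'$ maps row tree vectors to column tree vectors.
- The entrywise product of two tree vectors on the same side is a tree vector, and the sizes add.

For example, the tree vectors of size one are the normalized row and column sums. Our measure of signal strength is

$$S_d(M)=\max\Big\{\|M\|_\infty,\ \frac{\|M\|_{rc}}{n^{1/4}},\ \frac{\|M\|}{\sqrt n},\ \max_x\|x\|_\infty^{1/\mathrm{size}(x)}\Big\}, \tag{2}$$

where $x$ ranges over tree vectors of sizes $1,\dots,d$. It is homogeneous of degree one in $M$. Table 1 summarizes the results.

| Signal | Low rank clusters | Nonnegative low rank clusters | Rank one |
|---|---|---|---|
| Task | One discovery | One discovery | Each row and column |
| Decided by | $S_d(M)$ | Largest entry and largest row or column sum | Fixed point (4) |
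| Optimal procedure | Weighted averaging | Thresholding and averaging | Alternating thresholding |
| Result | Theorems 1 and 2 | Corollary 3 | Theorem 5 |

*Table 1: Limits of polynomial-time localization.*

### 1.1 Related work

For a constant bicluster, Ma and Wu [15] derived the computational limit of detection from the planted clique conjecture. Localization is harder to treat, because a large bicluster can be easy to detect and still hard to find. Chen and Xu [6] conjectured its limit. The reductions of Cai, Liang and Rakhlin [5] and of Brennan and Bresler [2] enlarge the model, by allowing dependent noise or an adversary. Bresler and Jiang [4] keep the model and use the same conjecture as we do, but cover only part of the conjectured hard region. The testing problem they reduce to is solved, beyond that part, by the variance of the row sums. Sharp results are known within the low-degree framework [19, 20, 14].

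General shapes have been studied for the detection of planted subgraphs [24, 7], for their recovery [11], and for the detection of inhomogeneous submatrices [18]. The computational lower bounds in [24, 7] concern low-degree polynomials. Ours concern all polynomial-time procedures, and hold separately for each signal and each row.

Several ingredients come from earlier work. Applying a linear contraction to each block of a partite instance and then restoring white noise is the rotation technique of [2]. Amplifying an advantage by re-randomizing a planted clique instance appears in [10, 17]. Approximating a Gaussian by quadrature appears in [22]. Tree statistics are those computed by message passing [9, 16], and alternating thresholding goes back to [13, 23]. The main new step is a refinement of rows and columns into classes that removes the obstruction caused by row and column sums (Lemma 9).

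Section 2 states the lower bound and Section 3 gives a procedure that attains it. Section 4 treats nonnegative, signed and rank one signals. Section 5 contains examples and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Lower bound

A procedure is *efficient* if it is randomized, runs in polynomial time, and may use polynomially long advice. In particular it may know $M$. As is customary in this literature [2, 3], we allow real arithmetic and Gaussian sampling. We assume the conjecture of Brennan and Bresler [2] in the following form, for such procedures.

**Conjecture ($k$-partite planted clique).** *Divide $kN$ vertices into $k$ known parts of size $N$. Under the null hypothesis each edge is present independently with probability $1/2$. Under the alternative, a clique is added on one uniformly chosen vertex from each part. For any fixed $\delta>0$, no efficient test has both errors tending to zero along a sequence with $N\to\infty$ and $k\le N^{1-\delta}$.*

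For a procedure that outputs at most one row of $A$, let $p_\ell$ be the probability that it outputs the position of row $\ell$ of $M$. Blind guessing gives $p_\ell=1/n$. Let $R(M)$ be the largest Frobenius norm of a cluster, divided by $\sqrt n$.

**Theorem 1.** *Assume the conjecture. Fix $\varepsilon\in(0,1]$ and let $d=\lceil1/\varepsilon\rceil$. Consider any sequence of signals with $k_1,k_2\le n/2$ and*

$$\max\{S_d(M),R(M)\}\le n^{-\varepsilon}.$$

*For every efficient procedure and all large $n$, every relevant row has $p_\ell\le C/n$, where $C$ depends only on $\varepsilon$. The same holds for columns. In particular, the probability of making a discovery is at most $C(k_1+k_2)/n$.*

Thus no row can be found more often than by guessing, up to a constant. This includes signals whose presence is obvious from the sum of all entries.

The proof arranges the rows and columns in cyclic groups of size about $\sqrt n$, and shifts each group by the position of one clique vertex. The shifted signal can be produced by convolution, without knowing the clique, provided its row and column sums are very small. To make them small, we simulate the noisy sums from a bounded number of random classes. The classes create new sums, which we simulate in turn. The tree vectors in (2) keep this process under control, and it ends after boundedly many rounds.

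## 3 An optimal polynomial-time procedure

The procedure $\Psi_d$ computes weighted averages of rows and columns. First it splits $A$ into $m=m(d)$ independent copies with mean $PMQ'/\sqrt m$ and unit noise variance [3]. To do so, apply an $m\times m$ orthogonal matrix with first column $\mathbf 1/\sqrt m$ to $A$ and $m-1$ fresh noise matrices.

Set $\tau=4\sqrt{\log n}$. The procedure builds a list of weight vectors for testing rows, and symmetrically a list for testing columns. Zero vectors are discarded.

1. Start with the coordinate vectors, the vector $\mathbf 1$, and a leading right singular vector of one copy.
2. Add the column tree vectors of size less than $d$, computed with a fresh copy in place of each occurrence of $M$.
3. Repeat the following $2d$ times, each time with a fresh copy $\tilde A$. For each $w$ in the other list, add $y=\tilde A'w/\|w\|_2$. Also add the vector obtained from $y$ by zeroing entries smaller than $2\tau$ in absolute value.
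4. With a last copy $\tilde A$, report row $i$ if $|(\tilde Aw)_i|>\tau\|w\|_2$ for some $w$ in the list.

**Theorem 2.** *Fix $d$. For every $M$, the procedure $\Psi_d$ reports an irrelevant row or column with probability $O(n^{-6})$. If $S_d(M)\ge C_d\log n$, it makes a discovery with probability $1-O(1/\log n)$.*

If every cluster has rank at most $r$, then $R(M)\le\sqrt r\,S_d(M)$. The same inequality holds, whatever the rank, if every cluster has at most $r\sqrt n$ rows or at most $r\sqrt n$ columns.

So for $r=n^{o(1)}$ and $k_1,k_2=o(n)$, Theorems 1 and 2 match up to a factor $n^{\varepsilon+o(1)}$. Knowing the sizes, the number of clusters, or the entire signal up to its order gains no more than this factor. The number of clusters is unrestricted, and each may consist of $n^{o(1)}$ arbitrarily overlapping rank one layers.

## 4 Which simple procedures suffice

### 4.1 Nonnegative signals

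For nonnegative signals, most terms of (2) are redundant.

**Corollary 3.** *If $M$ has nonnegative entries, then for every $d\ge1$,*

$$S_d(M)=\max\big\{\|M\|_\infty,\ \|M\mathbf 1\|_\infty/\sqrt n,\ \|M'\mathbf 1\|_\infty/\sqrt n\big\}.$$

*Hence element-wise thresholding and row/column averaging together attain the guarantee of Theorem 2.*

Under the conjecture, the two simplest procedures of [12] are therefore optimal for a first discovery in every sparse nonnegative signal with low rank clusters.

### 4.2 Signed signals

With signs, no fixed tree size is enough.

**Proposition 4.** *Fix $d\ge1$ and put $c=1/(8d+8)$. There are signals of rank two with $k_1,k_2=o(n)$ such that $S_d(M)=O(n^{-c})$ and $S_{d+1}(M)\ge n^{c-o(1)}$.*

These signals are polynomially below the scales of thresholding, averaging and the SVD. Nevertheless $\Psi_{d+1}$ makes a discovery.

### 4.3 Rank one signals

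Let $M=\beta uv'$ with arbitrary unit vectors $u,v$. This is the model of [12] without the assumption that $u,v$ are constant on their supports. Strong rows can now reveal columns, which in turn reveal weaker rows. We determine where this process stops. Define

$$F_v(x)=\min\Big\{1,\ \max\Big(\|v\|_\infty,\ \frac{|\mathbf 1'v|}{\sqrt n},\ \frac{x}{\sqrt n},\ \Big(\sum_{j:\,x|v_j|\ge1}v_j^2\Big)^{1/2}\Big)\Big\}. \tag{3}$$

This function is nondecreasing. By the Knaster–Tarski theorem, the equations

$$\alpha=F_v(\beta\gamma),\qquad \gamma=F_u(\beta\alpha) \tag{4}$$

have a least solution in $[0,1]^2$. That solution also lies below every pair satisfying (4) with $\ge$ in place of $=$. One may think of $\alpha$ and $\gamma$ as the attainable correlations with $v$ and $u$. Put

$$D_1(\beta)=\{i:\beta\alpha|u_i|\ge1\},\qquad D_2(\beta)=\{j:\beta\gamma|v_j|\ge1\}.$$

**Theorem 5.** *Fix $\varepsilon\in(0,1]$, let $d=\lceil1/\varepsilon\rceil$, and suppose $k_1,k_2\le n/2$.*

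*(a) If $M=n^{\varepsilon}\beta uv'$, then with probability tending to one $\Psi_d$ reports all of $D_1(\beta)$ and $D_2(\beta)$, and nothing irrelevant.*

*(b) Assume the conjecture. If $M=n^{-\varepsilon}\beta uv'$, then for every efficient procedure and all large $n$, every relevant row outside $D_1(\beta)$ has $p_\ell\le C/n$. Here $C$ depends only on $\varepsilon$. The same holds for columns outside $D_2(\beta)$.*

The sets $D_1(\beta),D_2(\beta)$ grow with $\beta$. Let $\beta^*$ be the infimum of the $\beta$ for which they equal the supports of $u$ and $v$.

**Corollary 6.** *Fix $\varepsilon>0$ and let $k_1,k_2=o(n)$. Exact recovery is possible in polynomial time if $\beta\ge n^\varepsilon\beta^*$. Under the conjecture, if $\beta\le n^{-\varepsilon}\beta^*$, every efficient procedure achieves it with probability tending to zero.*

## 5 Examples

**A constant bicluster.** Here

$$\beta^*=\max\{\sqrt{k_1},\sqrt{k_2},\beta_0\},\qquad \beta_0=\min\Big\{\sqrt{k_1k_2},\sqrt{nk_1/k_2},\sqrt{nk_2/k_1}\Big\}.$$

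Indeed, for $\beta<\beta_0$ the pair $(\sqrt{k_1}/\beta_0,\sqrt{k_2}/\beta_0)$, capped at one, satisfies (4) with $\ge$. Both sets are then empty. For $\beta\ge\beta_0$, the first two terms of (3) make one set full. The other is then full once $\beta\ge\max(\sqrt{k_1},\sqrt{k_2})$, which is also necessary for both to be full. When $k_1=k_2=k$ we obtain $\beta^*=\min(k,\sqrt n)$, the better of the two tractable scalings in [12] up to logarithms.

**A bicluster with decaying strength.** Let $u=v$ with $u_i\propto i^{-a}$ for $i\le k\le\sqrt n$, where $0\le a<1/2$. Then

$$\beta^*\asymp k^{\max(1-2a,\,1/2)}.$$

For $\beta<\|u\|_\infty^{-2}\asymp k^{1-2a}$, the pair $\alpha=\gamma=\|u\|_\infty$ solves (4) and both sets are empty. The last row also requires $\beta\ge1/u_k\asymp\sqrt k$. Conversely, suppose the sets have $j<k$ elements. Then $\alpha\gtrsim((j+1)/k)^{1/2-a}$, and so

$$1>\beta\alpha u_{j+1}\gtrsim\beta k^{2a-1}(j+1)^{1/2-2a}.$$

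This is impossible when $\beta$ is a large multiple of the stated rate.

The statistical limit is $\sqrt k$ up to logarithms, since the scan of [12] only benefits from larger entries in the bicluster. So the polynomial gap between statistical and computational limits closes exactly at $a=1/4$.

## 6 Discussion

Under one standard conjecture, we have located the onset of efficient localization for every sparse signal with low rank clusters. For rank one signals we have determined everything that can be found.

The results have several limits. For a large connected cluster of high rank, $R(M)$ can exceed $S_d(M)$ by a factor of up to $n^{1/4}$, and our bounds then do not match. Theorem 5 is proved only for rank one. We treat square matrices and do not determine subpolynomial factors. Finally, the reduction uses the partite form of the planted clique conjecture, and we do not know whether the ordinary form suffices.

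## 7 Appendix: Proofs of the main results

Throughout, $n$ is large and constants depend only on $\varepsilon$ or $d$. We write $\Phi$ for the standard normal distribution function and $\mathcal E$ for the Euclidean unit ball of $\mathbb R^n$. Both lower bounds follow from one proposition, which also allows weak side information about each row and column.

**Definition 7.** A matrix $M$ and vectors $s_1,s_2\in\mathbb R^n$ form an *$\eta$-tame* triple if two conditions hold.

(i) $\|M\|_\infty\le\eta$, $\|M\|_{rc}\le\eta n^{1/4}$ and $\|M\|_F\le\eta\sqrt n$.

(ii) There are sets $\mathcal T_1,\mathcal T_2\subset[-1,1]^n$, each containing $\mathbf 1$ and having at most $n$ elements, such that the sets $\mathcal A_i=\operatorname{conv}(\pm\mathcal T_i\cup\mathcal E)$ satisfy

$$\mathcal A_i\circ\mathcal A_i\subset\mathcal A_i,\qquad B\mathcal A_2\subset\eta\mathcal A_1,\qquad B'\mathcal A_1\subset\eta\mathcal A_2,\qquad s_i\in\eta\mathcal A_i.$$

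The inclusions need only be checked on $\mathcal T_1,\mathcal T_2$. This is because $[-1,1]^n\circ\mathcal E\subset\mathcal E$, and (i) gives $\|B\|\le\eta$.

**Proposition 8.** *Assume the conjecture and fix $\varepsilon\in(0,1]$. Consider $n^{-\varepsilon}$-tame triples for an infinite set of sizes $n$. Suppose an efficient procedure observes*

$$(PMQ'+\Delta,\ Ps_1+g_1,\ Qs_2+g_2),$$

*where $g_1,g_2$ are independent standard Gaussian vectors. Then $\max_\ell p_\ell\le C/n$ for all large $n$.*

The proof is in Section 8.

### 7.1 Proof of Theorem 1

Fix a relevant row $\ell$. Since $k_1,k_2\le n/2$, we can reorder $M$ into two diagonal blocks so that the first, $\bar M$, has size $\bar n=\lceil n/2\rceil$ and contains only the cluster of $\ell$. An observation of $\bar M$ can be turned into one of $M$: append the second block, add noise to the new entries, and permute at random. It therefore suffices to show that $(\bar M,0,0)$ is tame with $\eta=2n^{-\varepsilon/2}\le\bar n^{-\varepsilon/3}$.

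Condition (i) is immediate. A tree vector of $\bar M$ of size $e\le d$ has entries bounded by $(2n^{-\varepsilon})^e$. After division by $\eta^e$, its entries are bounded by $n^{-\varepsilon e/2}$. Let $\mathcal T_1,\mathcal T_2$ consist of these rescaled row and column tree vectors with $e<d$.

Take a product of two of them, or the image of one under $\bar M/(\eta\sqrt{\bar n})$ or its transpose. The result is a rescaled tree vector of some size $e$, with entries bounded by $n^{-\varepsilon e/2}$. If $e<d$, it lies in $\mathcal T_1$ or $\mathcal T_2$. Otherwise its entries are bounded by $n^{-1/2}$ and it lies in $\mathcal E$. This proves (ii), and Proposition 8 applies.

For the last assertion, select one reported index and sum the bound over relevant rows and columns. ∎

### 7.2 Proof of Theorem 2

Take $P=Q=I$ and absorb the factor $1/\sqrt m$ into $M$. Each list has $O(n)$ vectors and is independent of the last copy. So with probability $1-O(n^{-6})$, the noise in every final statistic is at most $\tau\|w\|_2$ in absolute value. On this event nothing irrelevant is reported, and row $i$ is reported whenever

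$$|(Mw)_i|>2\tau\|w\|_2\quad\text{for some listed }w. \tag{5}$$

Let $L=S_d(M)\ge20\log n$. Every term of (2) is at most $L$ and one equals $L$. By symmetry we consider only rows.

*An entry.* A coordinate vector satisfies (5).

*The operator norm.* The noise matrix has norm at most $3\sqrt n$ with high probability. The listed unit singular vector then has $\|Mw\|_2\ge(L-6)\sqrt n$, so (5) holds for some $i$.

*A row norm.* Let row $i$ have norm $x=Ln^{1/4}$. The first round of step 3 lists a noisy copy $w$ of this row. With high probability,

$$\frac{(Mw)_i}{\|w\|_2}\ge\frac{x^2-\tau x}{x+2\sqrt n}\ge\frac16\min\Big(x,\frac{x^2}{\sqrt n}\Big)\ge\frac L6 .$$

*A tree vector.* If a product attains the bound $L^{\mathrm{size}}$, so does each factor. We may thus assume $|(By)_i|=L^{e+1}$ for a column tree vector $y$ of size $e<d$. Its listed version $\hat y$ is unbiased. We claim that $\|\operatorname{Cov}\hat y\|\le CL^{2e}$.

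For a fresh copy $\tilde A$ and independent random vectors $x,z$,

$$\operatorname{Cov}(\tilde Ax/\sqrt n)=B\operatorname{Cov}(x)B'+n^{-1}\mathbb E\|x\|_2^2\,I,$$

$$\operatorname{Cov}(x\circ z)=\operatorname{Cov}(x)\circ\mathbb E[zz']+(\mathbb Ex\,\mathbb Ex')\circ\operatorname{Cov}(z).$$

Schur's inequality gives $\|U\circ V\|\le\|U\|\max_jV_{jj}$ for positive semidefinite $U,V$. The claim follows by induction, because $\|B\|\le L$ and every tree vector of size $e'\le d$ is bounded by $L^{e'}$.

Now $(M\hat y)_i$ has mean $\pm\sqrt nL^{e+1}$ and variance at most $C\sqrt nL^{2e+2}$. Also $\mathbb E\|\hat y\|_2^2\le CnL^{2e}$. By Chebyshev's and Markov's inequalities, with probability $1-O(1/\log n)$,

$$|(M\hat y)_i|/\|\hat y\|_2\ge L/(2\sqrt{\log n})>2\tau .\qquad∎$$

### 7.3 Proofs of Corollary 3 and Proposition 4

For the corollary, let $L$ be the displayed maximum. All row and column sums of the nonnegative matrix $B$ are at most $L$. Hence $\|B\|\le L$, and tree vectors of size $e$ are bounded by $L^e$. Also $\|M\|_{rc}^2\le L\cdot L\sqrt n$. So $S_d(M)=L$, and (5) is met by a coordinate vector or by $\mathbf 1$. ∎

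For the proposition, let $\eta=n^{-c}$ and let $k\sim n/\log n$ be a multiple of $d+1$. Give the first $k$ columns levels $l_j\in\{0,\dots,d\}$, each level equally often. For $j\le k$ set

$$M_{ij}=\eta\, l_j\sqrt n/k\quad(i\le k),\qquad M_{k+1,j}=\eta\, n^{1/4}k^{-1/2}(-1)^{l_j}\binom d{l_j}.$$

All other entries are zero. The first three terms of (2) are $O(\eta)$. Row $k+1$ is a $d$-th finite difference, so it annihilates polynomials in $l_j$ of degree less than $d$.

Induction on $e\le d$ now gives two statements. Row tree vectors of size $e$ are $O(\eta^e)$. On the first $k$ columns, column tree vectors of size $e$ equal

$$\eta^e\big(f(l_j)+O(n^{-1/4}k^{-1/2})\big),$$

where $f$ is a polynomial of degree at most $e$ with bounded coefficients. Hence $S_d(M)=O(\eta)$.

For the $d$-th entrywise power of $B'\mathbf 1$ we have $f(l)=l^d$. Applying $B$ gives, in row $k+1$, a value of order $\eta^{d+1}n^{-1/4}k^{1/2}=n^{1/8-o(1)}$. Taking the $(d+1)$-th root proves the claim. ∎

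### 7.4 Proofs of Theorem 5 and Corollary 6

**Part (a).** Let $\hat\alpha_t$ and $\hat\gamma_t$ be the largest absolute cosines with $v$ and with $u$ in the respective lists after $t$ rounds of step 3. Round $t+1$ lists $y=\pm xv+g$, where $x=n^\varepsilon\beta\hat\gamma_t/\sqrt m$ and $g$ is standard Gaussian. Take the plus sign without loss of generality. With high probability, $\|g\|_\infty\le\tau$, $|v'g|\le\tau$ and $\|g\|_2\le2\sqrt n$.

If $x\ge3\tau$, the cosine of $y$ with $v$ is at least $\frac16\min(1,x/\sqrt n)$. If $x<3\tau$, then $x/(3\tau\sqrt n)\le\|v\|_\infty$.

Thresholding keeps every $j$ with $x|v_j|\ge3\tau$, and every kept coordinate has $y_j/(xv_j)\in[2/3,2]$. So the thresholded vector has cosine at least one third of the norm of $v$ on the kept coordinates. Together with the initial weights, this gives

$$\hat\alpha_{t+1}\ge\tfrac16F_v(x/3\tau).$$

Put $\alpha_t=\min(1,6\hat\alpha_t)$, $\gamma_t=\min(1,6\hat\gamma_t)$ and $\kappa=n^{\varepsilon/2}$. Then

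$$\alpha_{t+1}\ge F_v(\kappa\beta\gamma_t),\qquad\gamma_{t+1}\ge F_u(\kappa\beta\alpha_t).$$

Both sequences are nondecreasing and lie in $[n^{-1/2},1]$. Since $\kappa^{2d}\ge n$, some $t<2d$ has $\alpha_{t+1}\le\kappa\alpha_t$ and $\gamma_{t+1}\le\kappa\gamma_t$. The pair $(\alpha_{t+1},\gamma_{t+1})$ then satisfies (4) with $\ge$, so it dominates $(\alpha,\gamma)$.

Every row of $D_1(\beta)$ therefore has a normalized statistic whose mean is at least $n^\varepsilon/(6\sqrt m)$ in absolute value, and (5) holds. Columns are treated in the same way.

**Part (b), $\beta>\sqrt n$.** The term $x/\sqrt n$ in (3) forces $\alpha=\gamma=1$. A row $\ell\notin D_1(\beta)$ then has norm less than $n^{-\varepsilon}$. Some zero row $\ell_0$ has $p_{\ell_0}\le2/n$. Exchanging these two rows moves $M$ by at most $2n^{-\varepsilon}$ in Frobenius norm. The Neyman–Pearson lemma gives

$$p_\ell\le\Phi\big(\Phi^{-1}(2/n)+2n^{-\varepsilon}\big)\le3/n .$$

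**Part (b), $\beta\le\sqrt n$.** Now every term inside (3) is at most one at the fixed point. So $\alpha$ and $\gamma$ dominate each of their four terms.

Write $\lambda=n^{-\varepsilon}$. Remove the rows $D_1$, the columns $D_2$, and enough zero rows or columns to leave a square matrix $\bar M=\lambda\beta\bar u\bar v'$ of size $\bar n\ge n/2$. Put

$$s_1=\lambda\beta\|v_{D_2}\|_2\,\bar u,\qquad s_2=\lambda\beta\|u_{D_1}\|_2\,\bar v.$$

An observation of $M$ can be simulated from one of $(\bar M,s_1,s_2)$. On the remaining rows and removed columns, use the noisy $s_1$ in the direction $v_{D_2}$ and fresh noise in the orthogonal directions. Treat the transposed block likewise, sample the removed corner directly, and permute at random. It remains to check tameness with $\eta=6\lambda\le\bar n^{-\varepsilon/2}$.

The vectors $f=\beta\alpha\bar u$ and $h=\beta\gamma\bar v$ have entries in $[-1,1]$. Since $\|v\|_\infty\le\alpha$, we have $\|\bar M\|_\infty\le\lambda$. Since $\|u\|_\infty\le\gamma$ and $\beta\gamma\le\alpha\sqrt n$, we have $(\beta\bar u_i)^2\le\beta|\bar u_i|\alpha\sqrt n\le\sqrt n$. This bounds the row norms, and columns are symmetric. Also $\|\bar M\|_F\le\lambda\sqrt n$, so (i) holds.

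Let $\mathcal T_1$ and $\mathcal T_2$ consist of the entrywise powers of $f/2$ and $h/2$ of orders $0$ to $\log_2n$. Higher powers lie in $\mathcal E$. We have

$$|\bar v'\mathbf 1|\le|v'\mathbf 1|+\sqrt n\|v_{D_2}\|_2\le2\alpha\sqrt n,\qquad |\bar v'h^{\circ e}|\le\beta\gamma\le\alpha\sqrt n\quad(e\ge1).$$

Hence $\bar M/\sqrt{\bar n}$ maps each element of $\mathcal T_2$ to $bf$ with $|b|\le3\lambda$. The vector $s_1$ also has this form. The other side is symmetric, so (ii) holds and Proposition 8 applies. ∎

For Corollary 6, apply Theorem 5 with $\min(\varepsilon,1)/2$. If a procedure recovers the supports with probability $p$, then a random element of its row set is any given relevant row with probability at least $p/k_1$. The same holds for columns. Part (b) gives $p\le C\max(k_1,k_2)/n$. ∎

## 8 Appendix: Technical proofs

We prove Proposition 8. Put $\eta=n^{-\varepsilon}$.

### 8.1 Removing row and column sums

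**Lemma 9.** *There is an efficient random construction that, except with probability $O(n^{-8})$, produces:*

- *an array of symbols $\mathcal S$, which determines orthogonal projections $\Pi,\Gamma$ and partitions of the rows and of the columns into classes of size at least $cn$;*
- *a matrix $U$ and vectors $X_0,Y_0$.*

*Put $M^\circ=(I-\Pi)M(I-\Gamma)$ and $\Xi=U+(I-\Pi)Z(I-\Gamma)$, where $Z$ is an independent standard Gaussian matrix. Then:*

*(a) $(M^\circ+\Xi,X_0,Y_0)$ is within $O(n^{-8})$ in total variation of $(M+\Delta,s_1+g_1,s_2+g_2)$.*

*(b) Permutations $P,Q$ that preserve every class commute with $\Pi,\Gamma$ respectively. Given $\mathcal S$, the triple $(P\Xi Q',PX_0,QY_0)$ has the same law as $(\Xi,X_0,Y_0)$.*

*(c) The restriction $\Theta$ of $M^\circ$ to any row class and column class satisfies*

$$\|\Theta\|_\infty\le4\eta,\quad\|\Theta\|_{rc}\le2\eta n^{1/4},\quad\|\Theta\|_F\le\eta\sqrt n,\quad\|\Theta\mathbf 1\|_2+\|\Theta'\mathbf 1\|_2\le C\eta\sqrt n\log n.$$

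The last bound is the gain. Before the construction, $\|M\mathbf 1\|_2$ may be as large as $\eta n$.

*Proof.* **Construction.** Set $\theta=\sqrt\eta$ and $T=\lceil2/\varepsilon\rceil$. Take the points $z_\omega$ and polynomials $\pi_\omega$ of Lemma 11 with $\nu=\lceil20/\varepsilon\rceil$.

Start from the trivial partitions $\mathcal P_0,\mathcal Q_0$ of rows and columns, and set $\Pi_0=\Gamma_0=0$. For $t\ge1$, let $\Pi_t,\Gamma_t$ project onto the vectors constant on the classes of $\mathcal P_t,\mathcal Q_t$. Let the columns of $G_t,H_t$ be orthonormal bases of the ranges of $\Pi_t-\Pi_{t-1}$ and $\Gamma_t-\Gamma_{t-1}$, chosen by a fixed rule. Define

$$a_0=s_1,\quad b_0=s_2,\qquad a_t=MH_t,\quad b_t=M'G_t\quad(t\ge1).$$

In round $t=0,\dots,T$, do the following independently for each entry $x$ of $a_t$ and $b_t$. Draw a symbol $\omega$ with probability $\pi_\omega(x/\theta)$, and then a value from $\mathcal N(\theta z_\omega,1-\theta^2)$. Abort if some $|x|/\theta$ exceeds the constant $c_0$ of Lemma 11. Call the arrays of values $X_t$ and $Y_t$.

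Each row index has now received a word of symbols from $a_t$, and each column index a word from $b_t$. Split the classes according to these words to obtain $\mathcal P_{t+1},\mathcal Q_{t+1}$.

The output partitions are $\mathcal P_{T+1},\mathcal Q_{T+1}$. We take $\Pi=\Pi_T$, $\Gamma=\Gamma_T$ and $U=U_T$, where

$$U_t=\sum_{r=1}^t\big[(I-\Pi_{r-1})X_rH_r'+G_rY_r'(I-\Gamma_r)\big].$$

**The construction does not abort.** We show by induction on $t$ that, except with probability $O(n^{-8})$, all classes have size at least $cn$ and

$$B(\mathbf 1_J\circ\mathcal A_2)\subset C\eta\log n\cdot\mathcal A_1\quad\text{for all }J\in\mathcal Q_t, \tag{6}$$

together with the symmetric statement for rows. Constants may change from round to round, of which there are boundedly many. For $t=0$ this is tameness.

Suppose it holds at $t$. For $t\ge1$, each column of $\sqrt nH_t$ is a bounded combination of boundedly many class indicators. Hence the columns of $a_t$ lie in $C\eta\log n\cdot\mathcal A_1$, and those of $b_t$ in $C\eta\log n\cdot\mathcal A_2$. For $t=0$ this holds by assumption. All their entries are therefore $o(\theta)$, and round $t$ does not abort.

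Fix a word. Let $\pi\in\mathbb R^n$ list the probabilities that the column indices receive it. This vector is a fixed polynomial in the columns of $b_t/\theta$, with constant term $w\ge c$. Since $\mathcal A_2$ is closed under products,

$$\pi\in C\mathcal A_2,\qquad \min_j\pi_j\ge c,\qquad\|\pi-w\mathbf 1\|_2\le C\|b_t\|_F/\theta. \tag{7}$$

Let $\tilde J$ be the part of a class $J$ that receives this word. Then

$$\mathbf 1_{\tilde J}=\mathbf 1_J\circ\pi+\xi,$$

where $\xi$ is supported on $J$ and, given the past, has independent centered entries in $[-1,1]$.

Apply Hoeffding's inequality to $\mathbf 1'\xi$, and to each coordinate of $B(\xi\circ y)$ for each $y\in\mathcal T_2$. Outside an event of probability $O(n^{-8})$,

$$|\mathbf 1'\xi|\le\sqrt{|J|}\log n,\qquad\|B(\xi\circ y)\|_2\le\|B\|_F\log n\le\eta\log n. \tag{8}$$

The second bound holds deterministically for $y\in\mathcal E$, and hence holds on all of $\mathcal A_2$. The first bound gives $|\tilde J|\ge cn$. Finally,

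$$B(\mathbf 1_{\tilde J}\circ y)=B\big(\mathbf 1_J\circ(\pi\circ y)\big)+B(\xi\circ y),$$

so (6), (7) and (8) give (6) for $\tilde J$. This completes the induction.

**Part (c).** For $t\ge1$ we have $(I-\Gamma_t)\mathbf 1_J=0$, and so

$$(I-\Gamma_t)\mathbf 1_{\tilde J}=(I-\Gamma_t)\big(\mathbf 1_J\circ(\pi-w\mathbf 1)\big)+\xi-\Gamma_t\xi .$$

By (8), $\|\Gamma_t\xi\|_2\le\log n$ and $\|B\xi\|_2\le\eta\log n$. Using $\|B\|\le\eta$ and (7),

$$\|B(I-\Gamma_t)\mathbf 1_{\tilde J}\|_2\le C\theta\|b_t\|_F+2\eta\log n.$$

The columns of $\sqrt nH_{t+1}$ are bounded combinations of the vectors $(I-\Gamma_t)\mathbf 1_{\tilde J}$. Therefore

$$\|a_{t+1}\|_F\le C\theta\|b_t\|_F+C\eta\log n,$$

and the same holds with $a$ and $b$ exchanged.

Initially $\|a_1\|_F,\|b_1\|_F\le\eta\sqrt n$, and $\theta^T\le1/n$. Hence $\|a_{T+1}\|_F,\|b_{T+1}\|_F\le C\eta\log n$. Since $M^\circ\Gamma_{T+1}=(I-\Pi_T)a_{T+1}H_{T+1}'$, every output class $J$ has $\|M^\circ\mathbf 1_J\|_2\le C\eta\sqrt n\log n$. The transposed bound is symmetric. The other three bounds hold because $\Pi,\Gamma$ are both orthogonal projections and averaging operators.

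**Part (a).** Put $A_t=U_t+(I-\Pi_t)(M+Z)(I-\Gamma_t)$. Then $A_0=M+Z$ and $A_T=M^\circ+\Xi$. For any matrix $W$ there is an orthogonal decomposition

$$(I-\Pi_{t-1})W(I-\Gamma_{t-1})=(I-\Pi_{t-1})WH_tH_t'+G_tG_t'W(I-\Gamma_t)+(I-\Pi_t)W(I-\Gamma_t).$$

Condition on the rounds before $t$, which determine all these projections. If $X_t,Y_t$ were exactly $a_t,b_t$ plus independent standard Gaussian noise, the decomposition would give $A_t$ the same conditional law as $A_{t-1}$.

By Lemma 11, after averaging over the symbols of round $t$, the law of $(X_t,Y_t)$ is within $O(n\theta^\nu)=O(n^{-9})$ of this ideal. The matrix $A_t$ depends on those symbols only through $X_t,Y_t$. Apply this for $t=T,\dots,1$, and then apply Lemma 11 to round $0$.

**Part (b).** Symbols are drawn using only $M,s_1,s_2$ and earlier symbols. So given $\mathcal S$, the entries of all $X_t,Y_t$ are independent, and the law of each of their rows depends only on its class. Class-preserving permutations also fix the columns of $G_t,H_t$ and commute with $\Pi_t,\Gamma_t$. The claim follows from the formula for $U_T$. ∎

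### 8.2 Cyclic groups

Set $\delta=\varepsilon/8$, $N=\lceil n^{1/2+\delta}\rceil$ and $q=\lfloor n/N\rfloor$. Divide each class into groups with sizes in $[N,2N)$, and identify a group of size $N_a$ with $\mathbb Z_{N_a}$. Assign the members of each class to these places uniformly at random, independently between classes. There are at most $q$ groups on each side.

For a row group $a$ and a column group $b$, the block $M^\circ_{ab}$ is a function on $\mathbb Z_{N_a}\times\mathbb Z_{N_b}$.

**Lemma 10.** *Except with probability $O(n^{-8})$, convolution with each $M^\circ_{ab}$ has operator norm at most $n^{-\varepsilon/2}$.*

*Proof.* The norm is the largest modulus of an unnormalized Fourier coefficient. The positive and negative parts of the real and imaginary parts of a character are averages of indicators of their level sets. It therefore suffices, up to a factor $16$, to bound the sum of $M^\circ_{ab}$ over a product of two level sets. There are $O(n^4)$ such products in all.

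The members assigned to two given level sets are independent uniform subsets $I,J$ of their classes. Their densities are at most $\rho=Cn^{\delta-1/2}$. Let $\Theta$ be as in Lemma 9(c), so that also $|\mathbf 1'\Theta\mathbf 1|\le C\eta n\log n$. Put $f=\Theta\mathbf 1_J$.

Apply Lemma 13 over $J$ to the entries of each row, to the columns, and to the column sums. This gives

$$\|f\|_\infty\le\rho\|\Theta\mathbf 1\|_\infty+C\log n\,(\sqrt\rho\,\|\Theta\|_{rc}+\|\Theta\|_\infty)\le C\eta n^\delta\log n,$$

$$\|f\|_2\le\rho\|\Theta\mathbf 1\|_2+C\log n\,(\sqrt\rho\,\|\Theta\|_F+\|\Theta\|_{rc})\le C\eta n^{1/4+\delta}\log n,$$

$$|\mathbf 1'f|\le\rho|\mathbf 1'\Theta\mathbf 1|+C\log n\,\|\Theta'\mathbf 1\|_2\le C\eta n^{1/2+\delta}\log^2n.$$

One more application, over $I$, gives

$$|\mathbf 1_I'f|\le\rho|\mathbf 1'f|+C\log n\,(\sqrt\rho\,\|f\|_2+\|f\|_\infty)\le C\eta n^{2\delta}\log^2n=o(n^{-\varepsilon/2}).$$

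A union bound finishes the proof. ∎

### 8.3 Proof of Proposition 8

Let $c$ be the constant of Lemma 9. Suppose that for infinitely many $n$, an efficient procedure $\Psi$ has $p_\ell\ge10/(cn)$ for some $\ell$. We build a test for partite planted clique with $2q$ parts of size $N$. Note that $2q\le N^{1-\delta}$.

Take the adjacency matrix between the first $q$ parts and the last $q$ parts, and apply Lemma 14 to each entry. Fix the planted clique. Up to $O(1/n)$ in total variation, the result $V$ has independent Gaussian entries of variance one. Their mean is $\mu_0\asymp(\log n)^{-1/2}$ on pairs of clique vertices and zero elsewhere.

**One trial.** Put $\lambda=\log^{-2}n$ and $\mu=\lambda\mu_0$. A trial consists of five steps, all using fresh randomness.

1. Form $\lambda V+\sqrt{1-\lambda^2}\,W$, with $W$ standard Gaussian.
2. Run the constructions of Lemmas 9 and 10. Stop without voting if they abort or their size and norm bounds fail.
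3. On each side, assign the groups to distinct parts uniformly at random. Put the $N$ vertices of each assigned part at uniformly random distinct places of its group. Fill all unoccupied matrix entries with noise. Block $(a,b)$ is now standard noise plus $\mu$ at the unknown place $(x_a,y_b)$ of the clique vertices.
4. Let $\mathcal C$ be convolution with $M^\circ_{ab}/\mu$, which has norm at most one. Apply it to block $(a,b)$ and add Gaussian noise of covariance $I-\mathcal C\mathcal C'$. The resulting matrix is exactly $P_xM^\circ Q_y'+Z$, where $P_x,Q_y$ shift the groups by $x_a,y_b$ and $Z$ is standard Gaussian. Multiply by $I-\Pi$ on the left and $I-\Gamma$ on the right, and add $U$. This gives $P_xM^\circ Q_y'+\Xi$.
5. Apply uniform permutations $P_1,Q_1$ to this matrix and to $X_0,Y_0$. Run $\Psi$ and undo $P_1$, obtaining a row $i$. If $i$ is in the group of $\ell$, vote for the vertex at place $i-\ell$ of that group, if there is one.

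**Vote probabilities.** We first average over the noise in $V$. At a cost of $O(n^{-8})$, we may consider the ideal trial in which step 4 supplies $P_xM^\circ Q_y'+Z$ even when Lemma 10 fails. The matrix $Z$ is then independent of all choices in steps 2 and 3.

The input to $\Psi$ is the triple

$$(M^\circ+P_x'\Xi Q_y,\ P_x'X_0,\ Q_y'Y_0),$$

permuted by $P_1P_x$ and $Q_1Q_y$. These two permutations are uniform and independent of the triple. Let $\hat\ell$ be the row of $M$ whose position $\Psi$ outputs. By Lemma 9(b), given $\mathcal S$, the variable $\hat\ell$ is independent of the grouping and of the choices in step 3. By Lemma 9(a), $\mathbb P(\hat\ell=\ell)=p_\ell+O(n^{-8})$.

If $\hat\ell$ lies in the group $a$ of $\ell$, the vote goes to place $x_a+\hat\ell-\ell$. Each of the first $q$ parts is assigned to this group with probability $1/q$. So each of their clique vertices receives the vote with probability

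$$p_\ell/q+O(n^{-8})\ge9/(cnq).$$

Any other vertex of the assigned part lies at a nonzero offset from $x_a$. It receives the vote only if $\hat\ell$ is the row at that offset from $\ell$. Given $\mathcal S$, that row is uniform among the other members of the class of $\ell$, and is independent of $\hat\ell$. So such a vertex receives the vote with probability at most

$$\frac1{q(cn-1)}+O(n^{-8})\le\frac2{cnq}.$$

**Repeating the trial.** Because of step 1, Lemma 12 applies to each vote probability as a function of the noise in $V$. There are at most $n$ vertices in the first $q$ parts. Hence, with probability $1-o(1)$ over $V$, the conditional vote probability is at least $8/(cnq)$ for each of their clique vertices and at most $3/(cnq)$ for every other vertex.

Run $n^4$ trials on the same $V$, and choose the vertex with most votes in each of these parts. Since $nq\le n^{3/2}$, Hoeffding's inequality shows that these are the $q$ clique vertices with probability $1-o(1)$.

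Reject the null hypothesis if the chosen vertices form a clique. Under the null, the graph has no clique of size $q$ with probability $1-o(1)$. Both errors tend to zero, contradicting the conjecture. ∎

## 9 Appendix: Collection of Gaussian and concentration results

**Lemma 11.** *For each $\nu$ there are points $z_1,\dots,z_\nu$, polynomials $\pi_1,\dots,\pi_\nu$ summing to one, and constants $c_0,C>0$ with the following property. If $|x|\le c_0$ and $0<\theta\le1/2$, then $\pi_\omega(x)\ge\pi_\omega(0)/2>0$ for all $\omega$, and*

$$d_{TV}\Big(\sum_\omega\pi_\omega(x)\,\mathcal N(\theta z_\omega,1-\theta^2),\ \mathcal N(\theta x,1)\Big)\le C\theta^\nu .$$

*Proof.* Let $h_j$ be the orthonormal Hermite polynomials. Let $z_\omega$ be the zeros of $h_\nu$, with Lagrange interpolation polynomials $l_\omega$. Put $\pi_\omega(x)=\mathbb E\,l_\omega(x+g)$ for $g\sim\mathcal N(0,1)$. The numbers $\pi_\omega(0)$ are the Gauss quadrature weights, which are positive. Continuity gives $c_0$.

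Relative to $\mathcal N(0,1)$, the two densities have $j$-th Hermite coefficients $\theta^j\sum_\omega\pi_\omega(x)h_j(z_\omega)$ and $\theta^j\,\mathbb Eh_j(x+g)$. These agree for $j<\nu$, because interpolation is exact. At $\theta=1/2$ both densities have bounded $L^2$ norm. Their $L^2$ distance at $\theta$ is therefore at most $C(2\theta)^\nu$. ∎

**Lemma 12.** *Let $f$ be a measurable function with values in $[0,1]$ on a Euclidean space, and let $G,W$ be independent standard Gaussian vectors. Put $\lambda=\log^{-2}n$ and $h(w)=\mathbb Ef(\lambda w+\sqrt{1-\lambda^2}\,W)$. With probability $1-O(n^{-8})$,*

$$h(G)=(1+o(1))\,\mathbb Eh(G)+O(n^{-8}),$$

*uniformly in $f$ and the dimension.*

*Proof.* Unless $h$ is constant, it takes values in $(0,1)$. By the Neyman–Pearson lemma, $\Phi^{-1}(h)$ is then Lipschitz with constant $\lambda/\sqrt{1-\lambda^2}\le2\lambda$ (see also [1]). By Gaussian concentration it lies within $8\log^{-3/2}n$ of its median $t$, except with probability $2n^{-8}$.

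On $[-5\sqrt{\log n},\infty)$ the derivative of $\log\Phi$ is $O(\sqrt{\log n})$. Below $-4\sqrt{\log n}$ we have $\Phi\le n^{-8}$. So on this event, $h(G)=(1+o(1))\Phi(t)+O(n^{-8})$. Taking expectations gives the same estimate for $\mathbb Eh(G)$. ∎

The next lemma is the matrix Bernstein inequality [21] applied to vectors. It remains valid for sampling without replacement by Hoeffding's comparison theorem [8].

**Lemma 13.** *Let $f_1,\dots,f_r$ be vectors of dimension at most $n$, and let $I$ be a uniform subset of $[r]$ of a fixed size at most $\rho r$. With probability at least $1-n^{-20}$,*

$$\Big\|\sum_{i\in I}f_i\Big\|_2\le\rho\Big\|\sum_{i}f_i\Big\|_2+C\log n\Big(\sqrt\rho\,\Big(\sum_i\|f_i\|_2^2\Big)^{1/2}+\max_i\|f_i\|_2\Big).$$

**Lemma 14** ([15, 3]; see [4, Lemma 6]). *For $\mu_0=c/\sqrt{\log n}$, with $c$ a small absolute constant, there is a randomized map computable in time polynomial in $n$ that sends the bit $1$ to $\mathcal N(\mu_0,1)$ and a uniform bit to $\mathcal N(0,1)$, each up to $O(n^{-3})$ in total variation.*
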